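\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{Continuous Compressed Sensing With $\Theta(K\log K)$ Random Samples\\ at Any Signal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atomic $\ell_0$ norm minimization recovers signals composed of $K$ continuously valued frequencies from $M$ out of $N$ regularly spaced samples, provided that the spark of the sampled dictionary is large enough. In this paper, the spark is shown to be of order $M/\log M$ for a uniformly random sampling set, whatever the length $N\geq 2M$. It follows that $O(K\log(K/\delta))$ random samples determine all such signals simultaneously with probability $1-\delta$. The bound does not depend on $N$, needs no frequency separation or amplitude model, and has the optimal order for any number of measurement vectors. The probability of failure is also identified: once $M$ exceeds a constant multiple of $K\log K$, it equals the probability that the samples miss a residue class of small modulus, up to an exponentially small relative error.
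\end{abstract}

\section{Introduction}

Continuous compressed sensing (CS) is concerned with recovering a superposition of $K$ sinusoids, whose frequencies are not confined to a grid, from $M$ of its $N$ regularly spaced samples. In array processing, the sampling set describes a sparse linear array with $M$ sensors and aperture $N$, and $L$ snapshots give $L$ measurement vectors. Yang and Xie \cite{yx14,yx16} proved that atomic $\ell_0$ norm minimization is exact under a condition on the spark of the sampled continuous dictionary. The spark can be anything from $2$ to $M+1$, and it is noted in \cite{yx16} that it is difficult to compute. The condition therefore does not say how many random samples are needed.

Explicit sample sizes are available under further assumptions. For a fixed signal with random phases and frequencies separated by about $4/N$, atomic norm minimization succeeds with $O(K\log K\log N+\log^2N)$ samples \cite{tang}. The first term drops to $K\log K\,(1+L^{-1}\log N)$ for $L$ random measurement vectors \cite{ytex}, and the random phases were removed in \cite{poon}. Hankel matrix completion replaces separation by incoherence and uses $O(K\log^4N)$ samples \cite{chenchi}. Guarantees for all signals at once are known in other models. They hold for Gaussian measurements \cite{wu}, and for sampling positions drawn from a continuous distribution \cite{sontag,alberti}, where aliasing does not occur. For frequencies on the Fourier grid, $O(K\log^2K\log N)$ random samples give the restricted isometry property \cite{hr}, and $O(K\log K)$ give uniqueness when $N$ is a prime power \cite{osgood}. In the other direction, Dirac combs and the coupon collector problem show that order $K\log K$ samples can be necessary even on the grid \cite{crt,blm}.

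In this paper, we prove that the combs are essentially the only obstruction in continuous CS. With high probability, the spark for a random sampling set is of order $M/\log M$, and a single set of $O(K\log K)$ random samples determines every signal with $K$ frequencies. To our knowledge, no guarantee of this order that is uniform in $N$ was known for continuously valued frequencies. The difficulty is that the usual algebraic count bounds the number of zero patterns of such signals only by $N^{O(K)}$, so that a union bound retains a factor $\log N$. We avoid this factor by locating a signal through a nested sequence of linear families, each specified on a short window of samples. The results concern exact recovery from noiseless data. We do not claim an efficient algorithm or stability to noise.

\section{Signal Recovery From Random Samples}

\subsection{Atomic $\ell_0$ Norm Minimization}

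Let $[N]=\{1,\dots,N\}$ and $\m a(f)=[1,e^{\mathrm i2\pi f},\dots,e^{\mathrm i2\pi(N-1)f}]^T$. The signal is
\begin{equation}\label{eq:model}
\m Y^o=\sum_{k=1}^K\m a(f_k)\m b_k\in\bC^{N\times L},
\end{equation}
where the $f_k\in[0,1)$ are distinct and the rows $\m b_k\in\bC^{1\times L}$ are nonzero. We observe the submatrix $\m Y^o_\Omega$ formed by the rows in a set $\Omega\subset[N]$ of size $M$. The atomic $\ell_0$ norm $\|\m Y\|_{\cA,0}$ is the least number of terms in a decomposition of $\m Y$ of the form \eqref{eq:model}, and the recovery problem of \cite{yx14} is
\begin{equation}\label{eq:l0}
\min_{\m Y}\|\m Y\|_{\cA,0}\quad\text{subject to}\quad \m Y_\Omega=\m Y^o_\Omega .
\end{equation}
We call \eqref{eq:model} \emph{exactly recovered} if no other decomposition with at most $K$ terms gives the same observations. Equivalently, $\m Y^o$ is the only optimizer of \eqref{eq:l0} and \eqref{eq:model} is its only shortest decomposition.

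Let $\spark(\cA^1_\Omega)$ be the least number of distinct frequencies $f$ whose atoms $\m a_\Omega(f)$ are linearly dependent. By \cite[Theorem 2]{yx14}, exact recovery holds if
\begin{equation}\label{eq:yx}
2K<\spark(\cA^1_\Omega)-1+\rank(\m Y^o_\Omega).
\end{equation}
From now on, $\Omega$ is uniformly distributed over the $M$-element subsets of $[N]$. We fix $C=3200$ and make no attempt to optimize this constant.

\subsection{Spark of the Randomly Sampled Dictionary}

An \emph{exponential sum of order $n\geq1$} is a sequence
\begin{equation}\label{eq:sum}
y_j=\sum_{k=1}^nc_kz_k^j,\qquad j\in\bZ,
\end{equation}
with nonzero complex coefficients $c_k$ and distinct nonzero complex nodes $z_k$. The spark is the least order of a sum that has unimodular nodes and vanishes on $\Omega$.

\begin{defi}[Comb]
A comb of period $q$ is a sequence that equals $cw^j$ on one residue class modulo $q$ and vanishes elsewhere, where $c,w\neq0$. We denote by $q(\Omega)$ the least $q$ for which $\Omega$ misses a residue class modulo $q$.
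\end{defi}

A comb of period $q$ is an exponential sum of order $q$, with nodes $we^{\mathrm i2\pi k/q}$. Hence $\spark(\cA^1_\Omega)\leq q(\Omega)$. Our main result is a probabilistic converse.

\begin{thm}\label{thm:comb}
Let $s\geq2$ and $N\geq M\geq1$ be integers. With probability at least
\[
1-s^{C}\left(1-\frac1s\right)^{7M/6},
\]
every exponential sum of order at most $s$ that vanishes on $\Omega$ is a comb.
\end{thm}

The bound in Theorem \ref{thm:comb} does not involve $N$. Moreover, for large $N$ a given class modulo $s$ is missed with probability about $(1-1/s)^M$. The factor $7/6$ therefore makes all other ambiguities together less likely than a single comb when $M\gg s\log s$. This leads to the following description of the spark.

\begin{thm}\label{thm:spark}
For $s\geq2$, let $P_s=\bP\{\spark(\cA^1_\Omega)\leq s\}$ and $Q_s=\bP\{q(\Omega)\leq s\}$.
\begin{enumerate}
\item For all $N\geq M$, we have $P_s\leq2s^Ce^{-M/s}$.
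\item If $N\geq100M$, then $Q_s\leq P_s\leq\big(1+s^Ce^{-M/(7s)}\big)Q_s$.
\item With probability tending to one as $M\to\infty$, uniformly in $N\geq2M$,
\[
\frac{M}{(C+1)\ln M}\leq\spark(\cA^1_\Omega)\leq\frac{3M}{\ln M}.
\]
\end{enumerate}
\end{thm}

In \cite[Theorem 1]{yx14}, the sets of spark $2$ are characterized by a congruence condition. Part 2 shows that, up to a small relative error in probability, a congruence condition also characterizes the event $\spark(\cA^1_\Omega)\leq s$, for all $s$ up to a constant multiple of $M/\log M$.

\subsection{Sufficient and Necessary Conditions for Exact Recovery}

We call $\Omega$ \emph{$(K,r)$-universal} if every signal with at most $K$ frequencies and $\rank(\m Y^o_\Omega)\geq r$ is exactly recovered.

\begin{thm}\label{thm:rec}
Let $1\leq r\leq\min\{K,L,M\}$, $s=2K-r+1$ and $0<\delta\leq\frac12$. The probability that $\Omega$ is not $(K,r)$-universal equals $P_s$. For every $N\geq M$, it is at most $\delta$ if
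\begin{equation}\label{eq:suff}
M\geq s\left(C\ln s+\ln\frac2\delta\right).
\end{equation}
Conversely, if $N\geq100M$ and this probability is at most $\delta$, then
\begin{equation}\label{eq:nec}
M\geq0.98\,(s-1)\ln\frac{s}{2\delta}.
\end{equation}
\end{thm}

Since $K<s\leq2K$, Theorem \ref{thm:rec} turns \eqref{eq:yx} into the sample size $\Theta(K\log(K/\delta))$. The signal may depend on $\Omega$, and its frequencies may be arbitrarily close. For $r=1$, condition \eqref{eq:suff} gives $\spark(\cA^1_\Omega)>2K$ with probability at least $1-\delta$, which covers every signal with at most $K$ frequencies. A higher rank reduces $s$ by a factor of less than two. The sufficiency part also holds for damped sinusoids, with the same proof, because Theorem \ref{thm:comb} allows arbitrary nonzero nodes.

\section{Zero Sets of Exponential Sums}

Throughout this section, $s\geq2$ and $N\geq2s$, and all exponential sums have order $n\leq s$. For such a sum we write
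\[
Z(y)=\{j\in\bZ:y_j=0\},\qquad \rho(y)=\frac{|[N]\setminus Z(y)|}{N}.
\]

\subsection{Density of the Support}

Vandermonde matrices with distinct nodes are invertible, so a sum of order $n$ never has $n$ consecutive zeros. Thus
\begin{equation}\label{eq:rho}
\rho(y)\geq\frac{\lfloor N/s\rfloor}{N}\geq\frac1{2s}.
\end{equation}
Sums other than combs satisfy a stronger bound.

\begin{lem}\label{lem:gap}
If $y$ is not a comb, then $\rho(y)\geq\frac6{5s}-\frac3N$.
\end{lem}

\begin{proof}
The gaps between consecutive points of the support are at most $n$. Suppose that three consecutive gaps $g_0,g_1,g_2$ all exceed $n/2$. After a shift and a scaling, the corresponding support points are $-g_0,0,g_1,g_1+g_2$, and $y_0=1$. Put
\[
\alpha=y_{g_1},\qquad S(x)=\sum_{j\geq0}y_jx^j,\qquad Q(x)=\prod_{k=1}^n(1-z_kx)=\sum_{i=0}^n\pi_ix^i .
\]
Since $\sum_i\pi_iy_{j-i}=0$ for all $j$, the coefficient of $x^j$ in $QS$ equals $-\sum_{j<i\leq n}\pi_iy_{j-i}$. It vanishes for $j>n-g_0$, so $QS$ is a polynomial of degree at most $n-g_0$.

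Let $m=g_1+\min\{g_1,g_2\}$. Then $(1-\alpha x^{g_1})S\equiv1$ modulo $x^m$, and hence $(1-\alpha x^{g_1})QS\equiv Q$ modulo $x^m$. Both sides are polynomials of degree less than $m$, so they are equal. Thus $S=1/(1-\alpha x^{g_1})$. This means that $y$ agrees with a comb for $j\geq0$, and therefore for all $j$, a contradiction.

Consequently, any three consecutive gaps add up to at most $T=\lfloor5s/2\rfloor$. Any $T$ consecutive integers then contain three support points, and $\rho(y)\geq3\lfloor N/T\rfloor/N\geq3/T-3/N$.
\end{proof}

\subsection{Flat Families}

Let $\Theta_n\subset\bC^{2n}$ be the Zariski open set of parameters $(c,z)$ allowed in \eqref{eq:sum}. Each $y_j$ is a regular function on $\Theta_n$. By a \emph{variety} in $\Theta_n$ we mean a nonempty irreducible Zariski closed subset. For a variety $X$ and a set $J\subset\bZ$, we write
\[
Z(X)=\{j\in\bZ:y_j\equiv0\text{ on }X\},\qquad X[J]=\{\theta\in X:y_j(\theta)=0\text{ for all }j\in J\}.
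\]

\begin{defi}[Flat]
A flat is a nonempty set of the form
\[
F=\{(c,z)\in\Theta_n: c_B\in V_B\text{ and }z_B\in\bC\zeta_B\text{ for every block }B\},
\]
where the blocks $B$ partition $[n]$, each $V_B$ is a linear subspace of $\bC^B$, and $\zeta_B\in(\bC\setminus\{0\})^B$.
\end{defi}

A flat is an open subset of a linear space, and so it is a variety. The set $\Theta_n$ is itself a flat. The shift
\[
\tau_a(c,z)=\big((c_kz_k^a)_{k},\,z\big),\qquad a\in\bZ,
\]
is an automorphism of $\Theta_n$ with $y_j\circ\tau_a=y_{j+a}$. It maps flats onto flats, replacing $V_B$ by $\operatorname{diag}(\zeta_B)^aV_B$. This invariance will let us work on a window located anywhere in $[N]$ with polynomials whose degree is only the length of the window.

Every variety $X$ lies in a smallest flat $\widehat X$. To form it, put $k$ and $l$ in the same block when $z_k/z_l$ is constant on $X$, let $\zeta_B$ record these constant ratios, and let $V_B$ be the span of the values of $c_B$ on $X$. If a flat $F$ contains $X$, then its partition refines this one and its defining conditions hold on $\widehat X$, so $\widehat X\subset F$.

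The next lemma is a version of the Wronskian argument for exponential equations over function fields due to Bombieri, Mueller and Zannier \cite{bmz}; see also \cite[Lemma 3]{ez}. We prove it in the form needed here.

\begin{lem}\label{lem:wronski}
Every variety $X\subset\Theta_n$ satisfies $|Z(X)\setminus Z(\widehat X)|\leq\binom n2$.
\end{lem}

\begin{proof}
On $\widehat X$ write $z_B=w_B\zeta_B$, and let $e_{B,1},\dots,e_{B,d_B}$ be the coordinates of $c_B$ in a basis of $V_B$. By construction, these $d_B$ functions are linearly independent on $X$, and $w_B/w_{B'}$ is nonconstant on $X$ for $B\neq B'$. On $\widehat X$ we have
\[
y_j=\sum_{B,b}u_{B,b}(j)\,e_{B,b}w_B^j
\]
with constants $u_{B,b}(j)\in\bC$. If $j\in Z(X)\setminus Z(\widehat X)$, these constants are not all zero. The $D=\sum_Bd_B\leq n$ functions $e_{B,b}w_B^j$ are then linearly dependent on $X$. It suffices to bound the number of $j$ for which this happens.

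We first show that the functions are independent for some integer $j_0$. For $x_1,\dots,x_D\in X$, Laplace expansion along the blocks gives
\[
\det\big[e_{B,b}(x_i)w_B(x_i)^j\big]=\sum_\alpha m_\alpha W_\alpha^j,\qquad W_\alpha=\prod_{i=1}^Dw_{\alpha(i)}(x_i).
\]
Here $\alpha$ ranges over the assignments of a block to each $i$ in which $B$ is used $d_B$ times, and
\[
m_\alpha=\pm\prod_B\det[e_{B,b}(x_i)]_{i\in\alpha^{-1}(B),\,b\leq d_B}.
\]
None of the functions $m_\alpha$ and $W_\alpha-W_{\alpha'}$, $\alpha\neq\alpha'$, vanishes identically on $X^D$. As $X^D$ is irreducible, they are all nonzero at some point. At that point the determinant is an exponential sum in $j$, so it is nonzero for some $j_0$.

Next we choose a holomorphic map from a disc into $X$ with Zariski dense image. If $X$ is a point, the constant map will do. Otherwise, near a smooth point, some $\dim X$ of the ambient coordinates are local coordinates. Displace them by $e^{\lambda_it}-1$, where the $\lambda_i$ are linearly independent over $\mathbb Q$ and $|t|$ is small. These functions of $t$ are algebraically independent, so the image is dense.

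The functions $e_{B,b}w_B^{j_0}$ remain independent on the disc. Hence their Wronskian is nonzero at some $t_0$. The $m$th derivative of $e_{B,b}w_B^j$ at $t_0$ is $w_B(t_0)^j$ times a polynomial in $j$ of degree at most $m$. The Wronskian at $t_0$ is therefore a nonzero factor times a polynomial in $j$ of degree at most $\binom D2$. This polynomial is nonzero at $j_0$, and it vanishes whenever the functions are dependent.
\end{proof}

We deduce that almost all zeros of a sum on a given window are explained by a flat which these zeros cut out. The extremal choice in the proof resembles the optimal subvarieties used in the study of unlikely intersections \cite{hp}.

\begin{lem}\label{lem:flat}
Let $F\subset\Theta_n$ be a flat, let $\theta\in F$ represent the sum $y$, and let $I\subset\bZ$ be finite. There is a flat $G$ containing $\theta$ such that $G$ is an irreducible component of $F[I\cap Z(G)]$ and
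\[
|(I\cap Z(y))\setminus Z(G)|\leq n^3 .
\]
\end{lem}

\begin{proof}
Among the varieties $X$ with $\theta\in X\subset F$, let $G$ maximize
\[
|I\cap Z(X)|+\tfrac12n^2\dim X .
\]
If $G\neq\widehat G$, then passing to $\widehat G\subset F$ raises the second term by at least $n^2/2$. By Lemma \ref{lem:wronski} it lowers the first term by at most $\binom n2$, contradicting maximality. So $G$ is a flat. A component of $F[I\cap Z(G)]$ containing $G$ has the same first term as $G$, and must therefore equal $G$. Finally, comparing $G$ with $X=\{\theta\}$ and using $\dim G\leq2n$ gives the inequality.
\end{proof}

\subsection{Weights on Varieties}

We count varieties by the following standard consequence of B\'ezout's inequality \cite{heintz}.

\begin{lem}\label{lem:bezout}
Consider at most $\ell$ polynomials of degree at most $b$ on a complex vector space $E$, and a Zariski open set $E^\circ\subset E$. At most $(\ell b)^d$ irreducible sets of codimension $d$ occur as a component of the common zero set in $E^\circ$ of some subfamily.
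\end{lem}

\begin{proof}
Taking closures, we may assume $E^\circ=E$. Let $G$ be such a component. If $X\supsetneq G$ is closed and irreducible, some polynomial of the subfamily does not vanish identically on $X$. Its zero set in $X$ has a component that contains $G$ and has dimension $\dim X-1$. Starting from $E$, we thus reach $G$ in $d$ steps. There are at most $\ell^d$ sequences of $d$ polynomials. For each sequence, B\'ezout's inequality bounds the sum of the degrees of the possible outcomes by $b^d$.
\end{proof}

If a variety $X$ contains a point representing $y$, then $Z(X)\subset Z(y)$, and we put
\[
\epsilon(y,X)=\frac{|([N]\cap Z(y))\setminus Z(X)|}{N}.
\]
Such an $X$ is \emph{admissible for $y$} if it is a flat or if $\epsilon(y,X)=0$. Admissibility is unaffected by permuting the $n$ terms of the sum.

The next two lemmas construct finitely supported weights that do not depend on $y$. The first supplies an initial admissible variety, and the second refines it.

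\begin{lem}\label{lem:start}
There are weights $p(X)\geq0$ on the varieties in $\Theta_1,\dots,\Theta_s$, of total at most $1$, with the following property. For every $y$, with $\rho=\rho(y)$, the admissible varieties of dimension at most $24s\rho$ have total weight at least $s^{-434s\rho}$.
\end{lem}

\begin{proof}
Let $\ell=\min\{N,s^4\}$, so that $\ell\geq2s$. Fix $h=\lfloor N/\ell\rfloor\geq N/(2\ell)$ disjoint intervals of length $\ell$ in $[N]$. For one of these intervals $I$ and an integer $D\geq1$, let $\mathcal L(I,D)$ consist of the components of the sets $\Theta_n[J]$, where $n\leq s$, $J\subset I$, and some interval $W\subset I$ of length $2n$ satisfies $|W\setminus J|=D$. We claim that its members have dimension at most $D$ and that, up to permutations of the terms, there are at most $s^{17D}$ of them.

To prove this, fix $n$, $W=\{a,\dots,a+2n-1\}$ and $S=W\setminus J$. Let $\Phi:\Theta_n\to\bC^W$ record the samples on $W$, and form the Hankel matrices $H_m=[y_{a+m+i+k}]_{i,k=0}^{n-1}$. Both $H_0$ and $H_1$ involve only samples on $W$. By Prony's method, the image of $\Phi$ is the Zariski open set $U$ on which $H_0$ is invertible and $H_0^{-1}H_1$ has distinct nonzero eigenvalues. These eigenvalues are the nodes, and $\Phi:\Theta_n\to U$ is a finite covering whose fibers are the permutation orbits. Hence, for closed $Y\subset U$, each component of $\Phi^{-1}(Y)$ maps onto a component of $Y$ of the same dimension, and two components with the same image differ by a permutation.

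With $V=[z_k^i]_{i,k}$, we have $H_m=V\operatorname{diag}(c_kz_k^{a+m})V^T$. Therefore $H_m=H_0(H_0^{-1}H_1)^m$ for all $m\in\bZ$. For $m\geq0$, the equation $y_{a+m}=0$ is thus equivalent on $U$ to the vanishing of the top left entry of $H_0(\adj(H_0)H_1)^m$. For $m<0$, use $H_0(\adj(H_1)H_0)^{|m|}$ instead. If $a+m\in I$, this entry is a polynomial in the samples on $W$ of degree at most $1+n(\ell-1)\leq s^5$.

It follows that $\Theta_n[J]=\Phi^{-1}(Y)$, where $Y$ is cut out of $U\cap\bC^S$ by a subfamily of these at most $s^4$ polynomials. Here $\bC^S$ is the $D$-dimensional coordinate subspace of $\bC^W$. The components therefore have dimension at most $D$. By Lemma \ref{lem:bezout}, as $J$ varies they number at most $\sum_{d=0}^Ds^{9d}\leq s^{10D}$ up to permutations. There are at most $s\cdot s^4\cdot(2s)^D\leq s^{7D}$ choices of $(n,W,S)$, and the claim follows.

For every pair $(I,D)$, give weight $s^{-18D}/h$ to one representative of each permutation class in $\mathcal L(I,D)$. Weights given to the same variety are added. The total is at most $\sum_{D\geq1}s^{-D}\leq1$.

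Now let $\theta\in\Theta_n$ represent $y$. At least half of the $h$ intervals contain at most $4\rho\ell$ support points of $y$. Let $I$ be one of them. If $\ell=N$, let $G$ be a component of $\Theta_n[I\cap Z(y)]$ through $\theta$, so that $\epsilon(y,G)=0$. Otherwise $\ell=s^4$, and we take $G$ from Lemma \ref{lem:flat} with $F=\Theta_n$. In this case at most $s^3\leq2\rho\ell$ zeros in $I$ are lost, by \eqref{eq:rho}.

In both cases $G$ is admissible and is a component of $\Theta_n[J]$, where $J=I\cap Z(G)$ and $|I\setminus J|\leq6\rho\ell$. The interval $I$ contains at least $\ell/(4s)$ disjoint intervals of length $2n$. One of them, $W$, has $D=|W\setminus J|\leq24s\rho$, and $D\geq1$ because $y$ cannot vanish on all of $W$. Thus $G\in\mathcal L(I,D)$. Summing over $I$ gives weight at least $\frac12s^{-432s\rho}\geq s^{-434s\rho}$, again by \eqref{eq:rho}.
\end{proof}

\begin{lem}\label{lem:refine}
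For each flat $F$ there are weights $p_F(\ell,G)\geq0$, indexed by integers $\ell$ and varieties $G\subsetneq F$, of total at most $\frac12$, with the following property. If $F$ is admissible for $y$, $\epsilon=\epsilon(y,F)>0$ and $\ell=\lceil4s^3/\epsilon\rceil$, then
\begin{equation}\label{eq:refine}
\sum_{G\text{ admissible for }y}p_F(\ell,G)\,\ell^{\,6(\dim F-\dim G)}\geq1 .
\end{equation}
\end{lem}

\begin{proof}
For each integer $\ell$ with $32\leq\ell\leq4s^3N$, partition $[N]$ into $h=\lceil N/\ell\rceil$ intervals of length at most $\ell$. For one of these intervals $I$ and $d\geq1$, let $\mathcal G(I,d)$ consist of the components of codimension $d$ in $F$ of the sets $F[J]$ with $J\subset I$.

Apply $\tau_a$ with $a=\min I$. The image of $F$ is again a flat, and hence an open subset of a linear space. The equations become a subfamily of $y_0,\dots,y_{\ell-1}$, which are polynomials of degree at most $\ell$. Lemma \ref{lem:bezout} gives $|\mathcal G(I,d)|\leq\ell^{2d}$.

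For each $I$, each $d$ and each $G\in\mathcal G(I,d)$, add $\ell^{-2-3d}/h$ to $p_F(\ell,G)$. The total weight is at most $\sum_{\ell\geq32}\ell^{-2}\sum_{d\geq1}\ell^{-d}\leq\frac12$.

Now let $\theta\in F$ represent $y$, and let $\ell=\lceil4s^3/\epsilon\rceil$. This lies in the above range because $1/N\leq\epsilon\leq1$. Call $I$ \emph{useful} if some $\mathcal G(I,d)$ has an admissible member. A useful interval contributes at least $\ell^{3d-2}/h\geq\ell/h$ to \eqref{eq:refine}. It suffices to find $h/\ell$ useful intervals.

If $\ell\geq N$, then $h=1$. A component $G$ of $F[[N]\cap Z(y)]$ through $\theta$ has $\epsilon(y,G)=0$, and $G\neq F$ since $\epsilon>0$. So the only interval is useful.

If $\ell<N$, then $h\leq2N/\ell$. An interval containing more than $s^3$ points of $Z(y)\setminus Z(F)$ is useful, because the flat given by Lemma \ref{lem:flat} cannot then equal $F$. The other intervals together contain at most $hs^3\leq\epsilon N/2$ of the $\epsilon N$ such points. The number of useful intervals is therefore at least $\epsilon N/(2\ell)\geq\epsilon h/4\geq h/\ell$.
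\end{proof}

\section{Proofs of the Main Results}

\subsection{A Test for Ambiguous Sampling Sets}

We combine the weights into one statistic, which is small on average and large whenever an exponential sum vanishes on $\Omega$. It is a mixture of likelihood ratios, a standard device in statistics. Its cost for a sum is proportional to the density of the support, in the spirit of the counting of cuts by their size in \cite{karger}.

\begin{prop}\label{prop:test}
Let $s\geq2$ and $N\geq2s$. There is a function $\Lambda(\Omega)\geq0$ with $\bE\Lambda\leq2$ such that, whenever a sum $y$ of order at most $s$ vanishes on $\Omega$,
\begin{equation}\label{eq:test}
\Lambda(\Omega)\geq s^{-2600s\rho}\left(1-\rho+\frac1{100s}\right)^{-M},\qquad\rho=\rho(y).
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the statistic.} A \emph{path} is a sequence $\gamma=(X_0,\ell_1,X_1,\dots,\ell_m,X_m)$ with $m\geq0$, where $X_0\supsetneq\dots\supsetneq X_m$ are varieties in some $\Theta_n$, $n\leq s$, and $X_0,\dots,X_{m-1}$ are flats. Necessarily $m\leq2s$. Its weight is
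\[
p(\gamma)=p(X_0)\prod_{i=1}^mp_{X_{i-1}}(\ell_i,X_i).
\]
By Lemmas \ref{lem:start} and \ref{lem:refine}, $\sum_\gamma p(\gamma)\leq\sum_{m\geq0}2^{-m}=2$.

Put $\ell_*=1000s^5$ and $\beta_i=\max\{1,\ell_i/\ell_*\}$, and define on $[N]$
\[
g_\gamma(j)=\begin{cases}
1,&j\in Z(X_0),\\
\beta_i,&j\in Z(X_i)\setminus Z(X_{i-1}),\quad1\leq i\leq m,\\
1/\ell_*,&j\notin Z(X_m).
\end{cases}
\]
Let $\bar g_\gamma$ be the mean of $g_\gamma$ over $[N]$, and set
\[
\Lambda(\Omega)=\sum_\gamma p(\gamma)\,\bar g_\gamma^{-M}\prod_{j\in\Omega}g_\gamma(j).
\]
Maclaurin's inequality for elementary symmetric means states that $\bE\prod_{j\in\Omega}g_\gamma(j)\leq\bar g_\gamma^M$. Hence $\bE\Lambda\leq2$.

\emph{Step 2: paths that follow $y$.} Fix $\Omega$ and a sum $y$ vanishing on it, and write $u(X)=|\Omega\setminus Z(X)|$. Start a path at every admissible $X_0$ of positive weight with $\dim X_0\leq24s\rho$. Stop a path at $X_i$ if
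\[
u(X_i)\leq6\dim X_i .
\]
Otherwise $u(X_i)>0$. Since $\Omega\subset Z(y)$, this gives $\epsilon_i=\epsilon(y,X_i)>0$, and so $X_i$ is a flat. In that case put $\ell_{i+1}=\lceil4s^3/\epsilon_i\rceil$, and extend the path by every admissible $X_{i+1}$ with $p_{X_i}(\ell_{i+1},X_{i+1})>0$.

The dimensions decrease, so the procedure ends with a finite set $\Gamma$ of stopped paths. Write $d_i=\dim X_{i-1}-\dim X_i$. By \eqref{eq:refine}, replacing a path by its extensions does not decrease the sum of the quantities $p(\gamma)\prod_i\ell_i^{6d_i}$. Lemma \ref{lem:start} therefore gives
\begin{equation}\label{eq:mass}
\sum_{\gamma\in\Gamma}p(\gamma)\prod_{i=1}^m\ell_i^{6d_i}\geq s^{-434s\rho}.
\end{equation}

\emph{Step 3: the mean.} Let $\gamma\in\Gamma$. The function $g_\gamma$ equals $1/\ell_*$ on the support of $y$. The set $Z(X_i)\setminus Z(X_{i-1})$ has density at most $\epsilon_{i-1}$ in $[N]$, and $\epsilon_{i-1}\ell_i\leq4s^3+1$. Since $\beta_i\leq1+\ell_i/\ell_*$, we obtain
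\begin{equation}\label{eq:mean}
\bar g_\gamma\leq1-\rho+\frac{1+2s(4s^3+1)}{\ell_*}\leq1-\rho+\frac1{100s}.
\end{equation}

\emph{Step 4: the product.} Let $a_i=u(X_{i-1})-u(X_i)$ be the number of samples in $Z(X_i)\setminus Z(X_{i-1})$. For $1\leq k\leq m$, the stopping rule gives
\[
\sum_{i=k}^m(a_i-6d_i)=\big[u(X_{k-1})-6\dim X_{k-1}\big]-\big[u(X_m)-6\dim X_m\big]>0 .
\]
The $\epsilon_i$ are nonincreasing, so $\beta_0:=1\leq\beta_1\leq\dots\leq\beta_m$. Summation by parts yields
\[
\sum_{i=1}^m(a_i-6d_i)\ln\beta_i=\sum_{k=1}^m\ln\frac{\beta_k}{\beta_{k-1}}\sum_{i=k}^m(a_i-6d_i)\geq0 .
\]
Using $\dim X_m+\sum_id_i=\dim X_0\leq24s\rho$ and $\ell_*\leq s^{15}$, we conclude that
\begin{equation}\label{eq:prod}
\prod_{j\in\Omega}g_\gamma(j)=\ell_*^{-u(X_m)}\prod_{i=1}^m\beta_i^{a_i}
\geq\ell_*^{-6\dim X_m}\prod_{i=1}^m\Big(\frac{\ell_i}{\ell_*}\Big)^{6d_i}
\geq s^{-2160s\rho}\prod_{i=1}^m\ell_i^{6d_i}.
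\end{equation}
Restrict the sum defining $\Lambda$ to $\Gamma$. Then \eqref{eq:mass}, \eqref{eq:mean} and \eqref{eq:prod} give \eqref{eq:test}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comb}}

Put $A=s^{-2700}(1-1/s)^{-M}$. We show that the probability of the exceptional event is at most
\[
2A^{-7/6}=2s^{3150}(1-1/s)^{7M/6}\leq s^C(1-1/s)^{7M/6}.
\]
This is trivial if $A<1$, so assume $A\geq1$. As $-\ln(1-1/s)\leq1/(s-1)$, we then have $N\geq M\geq2700(s-1)\ln s\geq300s$.

Suppose that a sum $y$ of order at most $s$ vanishes on $\Omega$ and is not a comb. Lemma \ref{lem:gap} gives $s\rho\geq1.19$. Thus $x=s\rho-0.01$ satisfies $x\geq7/6$ and $2600s\rho\leq2700x$. By Bernoulli's inequality, $1-x/s\leq(1-1/s)^x$. Proposition \ref{prop:test} now gives
\[
\Lambda(\Omega)\geq s^{-2700x}(1-x/s)^{-M}\geq A^x\geq A^{7/6}.
\]
Since $\bE\Lambda\leq2$, Markov's inequality completes the proof.\qed

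\subsection{Proof of Theorem \ref{thm:spark}}

A comb of period $q$ vanishes on $\Omega$ exactly when $\Omega$ misses its residue class. Theorem \ref{thm:comb} therefore implies
\begin{equation}\label{eq:PQ}
Q_s\leq P_s\leq Q_s+s^C(1-1/s)^{7M/6}.
\end{equation}
There are at most $s^2$ residue classes of modulus at most $s$. Each has at least $N/s-1$ elements in $[N]$ and is missed with probability at most $e^{-M(1/s-1/N)}\leq e^{1-M/s}$. Hence $Q_s\leq s^Ce^{-M/s}$, and part 1 follows from \eqref{eq:PQ}.

The lower bounds on $Q_s$ are coupon collector estimates, as in \cite{crt,blm}. Let $M<N$ and $\kappa=N/(N-M)$, and write $t_+=\max\{t,0\}$. A set of $b$ elements is missed with probability at least $(1-b/(N-M))_+^M$, which is a convex function of $b$. The $s$ classes modulo $s$ have average size $N/s$ in $[N]$. Their probabilities of being missed thus add up to at least $s(1-\kappa/s)_+^M$, and in particular
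\begin{equation}\label{eq:one}
Q_s\geq(1-\kappa/s)_+^M .
\end{equation}
The membership indicators of a uniformly random $M$-element set are negatively associated \cite{jdp}. The probability of meeting each of several disjoint sets is therefore at most the product of the individual probabilities. This gives
\begin{equation}\label{eq:all}
Q_s\geq1-\exp\big(-s(1-\kappa/s)_+^M\big).
\end{equation}

If $N\geq100M$, then $\kappa\leq100/99$ and
\begin{equation}\label{eq:kappa}
1-\kappa/s\geq(1-1/s)^{1.02}.
\end{equation}
Indeed, the convex function $(1-t)^{1.02}$ is at most $1-100t/99$ at $t=0$ and $t=\frac12$, and hence in between. As $7/6-1.02>1/7$, part 2 follows from \eqref{eq:PQ}, \eqref{eq:one} and \eqref{eq:kappa}.

For part 3, first take $s=\lfloor M/((C+1)\ln M)\rfloor$, which is at least $2$ for large $M$. Part 1 gives $P_s\leq2/M$. Next take $s=\lfloor3M/\ln M\rfloor$. Since $\kappa\leq2$ and $s(1-2/s)^M=M^{1/3-o(1)}$, \eqref{eq:all} gives $P_s\geq Q_s\to1$.\qed

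\subsection{Proof of Theorem \ref{thm:rec}}

Let $\sigma=\spark(\cA^1_\Omega)$. We show that $\Omega$ is $(K,r)$-universal if and only if $\sigma>s$. Sufficiency is condition \eqref{eq:yx}, and necessity adapts the argument of Davies and Eldar \cite{de} for finite dictionaries. Both proofs are included for completeness.

Suppose that two different decompositions, each with at most $K$ terms, give the same observations of rank at least $r$. The atoms used by the two together are dependent on $\Omega$, so they span a space of dimension at least $\sigma-1$. The spans of the two sets of atoms intersect in dimension at least $r$. Hence $\sigma-1\leq2K-r$, that is, $\sigma\leq s$.

Conversely, let $\sigma\leq s$. Take a relation $\sum_{f\in T}c_f\m a_\Omega(f)=\m0$ with $|T|=\sigma$ and all $c_f\neq0$. In the two constructions below we specify $r$ columns of $\m Y^o$ and let the others be zero.

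If $\sigma>r$, partition $T$ into $T_0,T_1,T_2$ with $|T_0|=r-1$ and $1\leq|T_2|\leq|T_1|\leq K-r+1$. Take the columns $\m a(f)$, $f\in T_0$, and $\sum_{f\in T_1}c_f\m a(f)$. This signal has at most $K$ frequencies, and its observations have rank $r$ because $|T_0\cup T_1|<\sigma$. Replacing the last column by $-\sum_{f\in T_2}c_f\m a(f)$ gives a different decomposition with the same observations and no more terms.

If $\sigma\leq r$, choose distinct $f_0,f_1\in T$. The atoms $\m a_\Omega(f)$ span $\bC^M$ and $r\leq M$, so $T\setminus\{f_1\}$ extends to a set of $r$ frequencies with independent sampled atoms. Take the corresponding $\m a(f)$ as columns. Using the relation to eliminate $f_0$ in favor of $f_1$ gives a different decomposition with the same observations and at most $r$ terms.

Thus the probability of failure is $P_s$. By part 1 of Theorem \ref{thm:spark}, \eqref{eq:suff} implies $P_s\leq\delta$. Finally, if $N\geq100M$ and $P_s\leq\delta\leq\frac12$, then \eqref{eq:all} and \eqref{eq:kappa} give
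\[
s(1-1/s)^{1.02M}\leq-\ln(1-\delta)\leq2\delta .
\]
Taking logarithms and using $-\ln(1-1/s)\leq1/(s-1)$ yields \eqref{eq:nec}.\qed

\section{Conclusion}

The spark of the randomly sampled continuous dictionary was determined up to a constant factor, uniformly in the signal length. As a result, atomic $\ell_0$ norm minimization recovers all signals with $K$ frequencies from $O(K\log(K/\delta))$ random samples, and this order cannot be lowered. Beyond a constant multiple of $K\log K$ samples, almost all failures are explained by a missed residue class. The leading constant of the spark remains open. In particular, we do not know whether $\spark(\cA^1_\Omega)=q(\Omega)$ with probability tending to one.

\end{document}
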